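# Missing Information and the Worst-Case Error of the Laplace Algorithm

Claude

*Autonomous unpublished manuscript*

## Summary

The Laplace algorithm of Guihenneuc-Jouyaux and Rousseau removes the nuisance parameters of a latent variable model from a Gibbs sampler by Laplace's method. They bound its error for most data sets generated by the model. We determine its worst-case error for data that need not come from the model. We assume compact parameter sets of fixed dimension, bounded derivatives, and conditional maximum likelihood estimates away from the boundary.

Suppose that there are $N$ observations and that, given these, the latent states carry information of order $m$ about the nuisance parameters. We prove that the total variation error is $O(N/m^2)$, with no assumption on the curvature of the likelihood or on its number of modes. For large $m\le N/2$, no approximation that uses only three derivatives at the mode has a smaller order in the worst case. The threshold for validity is therefore $m\asymp\sqrt N$, and a Cauchy example shows that no fixed number of terms of the Laplace series lowers it. For approximations that use $2q-1$ derivatives, when $2q$ are bounded, the best worst-case error is of order $N/m^q$ in the range $\sqrt N\le m\le N/2$.

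*Some key words: Gibbs algorithm; Laplace approximation; Latent variable models; Lower bound; Missing information; Misspecification*

# 1 INTRODUCTION

Gibbs samplers for hierarchical models can often be accelerated by integrating out part of the parameter. Consider observations $X=(X_1,\dots,X_N)$, a latent vector $S$ with parameter $\lambda$, and a nuisance parameter $\theta$, with joint density
$$f(X|\theta,S)\,\pi(\theta)\,p(S|\lambda)\,h(\lambda).$$
The posterior distribution of $(\lambda,S)$ involves the integral $g(X|S)=\int f(X|\theta,S)\pi(\theta)d\theta$, which is rarely explicit. Guihenneuc-Jouyaux and Rousseau (2005), hereafter GR, replace it by its Laplace approximation $\hat g(X|S)$, set to zero outside a set $B$. Their *Laplace algorithm* alternates two steps:

1. $\lambda^t\sim h(\lambda|S^{t-1})$;
2. $S^t\sim\tilde p(S|X,\lambda^t)\propto \mathbb I_B(S)\,\hat g(X|S)\,p(S|\lambda^t)$.

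DiMatteo, Genovese and Kass (2001) used a similar device for free-knot splines. Samplers built on a Laplace marginalisation remain in use, see Lovick, Yallup and Handley (2026) and Lai, Margossian and Sheldon (2026).

For longitudinal data on $n$ individuals, GR bound the total variation error of the target by $Cn^{-a}$, with $a<1$. The bound holds outside a set of data whose probability under the prior predictive distribution is of order $1/n$. If the model is wrong, the observed data may lie in this set. In their conclusions, GR ask how the algorithm behaves under misspecification, and they suggest adding further terms to the expansion. This paper treats both questions.

The difficulty can be seen with Cauchy errors. Suppose that $S$ assigns to one state equal numbers of observations at $x$ and at $-x$. If $x=1$, the log-likelihood of the location has zero curvature at its maximum, and $\hat g$ is infinite. If $x=2$, there are two equal maxima, and $\hat g$ misses one of them. Such configurations are familiar from Freedman and Diaconis (1982). The approximation is thus not uniform in $S$, and one must show that the posterior gives little weight to the bad values of $S$.

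The general theory of Laplace's method does not settle this. The $O_p(N^{-1})$ bound of Kass, Tierney and Kadane (1990), shown to be tight by Bilodeau, Tang and Stringer (2022), allows misspecification. So do the finite-sample bounds of Kasprzak, Giordano and Broderick (2025). Katsevich (2024) and Katsevich and Katsevich (2026) give expansions of every order, with sharp dependence on the dimension. All these results take as an input that the maximum is non-degenerate and dominates the rest of the parameter space. These are the properties in question here.

We derive them from the uncertainty on $S$. Whatever the origin of $X$, a posterior draw of $(\lambda,\theta,S)$ can be made by drawing $(\lambda,\theta)$ and then $S$ from $p(S|X,\lambda,\theta)$. In this second experiment $S$ plays the part of the data, and *the model is always correctly specified*. If $S$ determines $\theta$ to within $m^{-1/2}$ in this experiment, the conditional posterior of $\theta$ is concentrated on that scale. We show that concentration on any scale finer than $N^{-1/4}$ is enough for Laplace's method.

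The Fisher information of the second experiment is the *missing information* of Orchard and Woodbury (1972). It is classical that it adds to the curvature of the completed likelihood (Dempster, Laird and Rubin (1977), Louis (1982)). Our contribution is a bound on the integration error that holds for each data set, together with examples showing that it is optimal.

Section 2 proves the upper bounds. One consequence is an error of order at most $1/N$ for *every* data set in a fixed interval, in Student location mixtures and hidden Markov models whose weights or transition probabilities are bounded below. Section 3 gives the lower bounds, first for the Laplace series and then for all approximations based on finitely many derivatives at the mode.

# 2 LAPLACE APPROXIMATION FOR ARBITRARY DATA

## 2.1 The Algorithms

The data $X$ are fixed throughout, and $\mathbb E$ denotes expectation under the exact posterior distribution of $(\lambda,S,\theta)$. Let $\theta=(\theta_1,\dots,\theta_k)$, where $\theta_s$ lies in a compact convex set $\Theta_s\subset\mathbb R^{d_s}$ with non-empty interior. A priori, the $\theta_s$ have densities $\pi_s$ and are independent of each other and of $(\lambda,S)$. We suppose that
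$$\log f(X|\theta,S)=l_0+\sum_{s=1}^k l_s(\theta_s),$$
where every term may depend on $(X,S)$ and $l_0$ is free of $\theta$. When $k=1$ this imposes no structure.

Let $\hat\theta_s$ be a global maximiser of $l_s$, chosen measurably in case of ties, and let $J_s=-D^2l_s(\hat\theta_s)$. Then $g=e^{l_0}\prod_s g_s$ and $\hat g=e^{l_0}\prod_s\hat g_s$, where
$$g_s=\int_{\Theta_s}e^{l_s}\pi_s,\qquad \hat g_s=(2\pi)^{d_s/2}|J_s|^{-1/2}\pi_s(\hat\theta_s)e^{l_s(\hat\theta_s)}.$$
We write $\nu_s$ for the conditional posterior distribution of $\theta_s$, whose density is $e^{l_s}\pi_s/g_s$.

Fix $K\ge2$. We call $S$ *interior* if, for each $s$, the closed ball of radius $1/K$ around $\hat\theta_s$ lies in $\Theta_s$. We use a simpler truncation set than GR:
$$B=\{S:\ S\text{ is interior, and all eigenvalues of all the }J_s\text{ are at least }\sqrt N\}.$$
The target of the Laplace algorithm is $\tilde\pi\propto\mathbb I_B\,\hat g\,p(S|\lambda)h(\lambda)$, and the exact posterior of $(\lambda,S)$ is denoted $\pi(\cdot|X)$.

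To match our lower bounds we need a second approximation. Fix an integer $q\ge2$, let $\bar l_s$ be the Taylor polynomial of $l_s$ of degree $2q-1$ at $\hat\theta_s$, and put
$$\bar g_s=\int_{\Theta_s\cap\{|\theta_s-\hat\theta_s|\le N^{-1/(2q)}\}}e^{\bar l_s}\pi_s .$$
The corresponding target is $\bar\pi_q\propto e^{l_0}\prod_s\bar g_s\;p(S|\lambda)h(\lambda)$.

We use the convention $\|\mu-\mu'\|_{TV}=\sup_A|\mu(A)-\mu'(A)|$. An approximation whose total mass is zero is given error 1. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $N$, $m$, $X$ or $S$.

## 2.2 Upper Bounds On The Error

We first give a result for an arbitrary latent vector, and then verify its hypothesis for finite state spaces.

### 2.2.1 General Case

We make two assumptions.

**[A]** Each $\Theta_s$ has diameter at most $K$. The function $\log\pi_s$ is of class $C^2$, with first and second derivatives bounded by $K$. For every $S$, the function $l_s$ is of class $C^{2q}$, and $\|D^il_s\|\le KN$ on $\Theta_s$ for $2\le i\le2q$.

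**[E]** There are $m\ge1$, $K'\ge1$ and a set $\Omega$ of pairs $(\lambda,S)$ with $S$ interior, for which the following holds. For each $s$, some $\Theta_s$-valued function $T_s$ of $(\lambda,S,(\theta_{s'})_{s'\ne s})$ satisfies
$$\mathbb E\left[\mathbb I_\Omega\exp\{m|T_s-\theta_s|^2/K'\}\right]\le K'.$$

The estimator $T_s$ may depend on $X$. It is used only in the proof.

**Theorem 1** *Under* **[A]** *and* **[E]**,
$$\|\tilde\pi-\pi(\cdot|X)\|_{TV}\le C\left\{\frac N{m^2}+\pi(\Omega^c|X)\right\},\tag{1}$$
$$\|\bar\pi_q-\pi(\cdot|X)\|_{TV}\le C\left\{\frac N{m^q}\log^q\Big(e+\frac N{m^2}\Big)+\pi(\Omega^c|X)\right\},\tag{2}$$
*where $C$ depends only on $K$, $K'$, $q$, $k$ and the $d_s$.*

For (1) it suffices to assume [A] with $q=2$. The logarithm in (2) is bounded when $m\ge\sqrt N$.

*Proof of Theorem 1*: See Appendix A. The argument rests on two deterministic lemmas, valid under [A] for every interior $S$. The first bounds the Laplace error by a posterior moment.

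**Lemma 1** *Let $\omega_s=\hat g_s/g_s$ if all eigenvalues of $J_s$ are at least $\sqrt N$, and $\omega_s=0$ otherwise. Then $\omega_s\le C$ and*
$$|\omega_s-1|\le CN\int|\theta_s-\hat\theta_s|^4d\nu_s .$$

Assumption [E] locates the mass of $\nu_s$, whereas Lemma 1 is centred at the global maximum. The second lemma shows that this maximum cannot sit on a thin spike far from the mass.

**Lemma 2** *Let $T\in\Theta_s$, $\mu>0$ and $A=\int\exp(\mu|\theta_s-T|^2)d\nu_s$. Then*
$$\mu|\hat\theta_s-T|^2\le C\{\log A+\log(e+N/\mu^2)\}.$$

### 2.2.2 Latent Variable Models With Finite State Space

Now let $S=(S_1,\dots,S_N)$. Given $S$ and $\theta$, the observations are modelled as independent, and $X_j$ has density $f_s(\cdot|\theta_s)$ when $S_j=s$. Besides the states $1,\dots,k$, we allow a state $0$ with known density $f_0$. Some of the $S_j$ may be known, in which case $p(S|\lambda)$ fixes their values.

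Let $L_0$ be a set of values of $\lambda$, and let $m\geq 1$. Suppose that for each $s=1,\dots,k$ there is a set of indices $I_s$, possibly depending on $X$, with the following two properties.

**[H1]** For $\lambda\in L_0$, under $p(\cdot|\lambda)$ and given $(S_j)_{j\notin I_s}$, the $S_j$ with $j\in I_s$ are independent. Each equals $s$ with a probability in $[1/K,1-1/K]$.

**[H2]** For $j\in I_s$ and every state $s'$, we have $|\log f_{s'}(X_j|\cdot)|\le K$. Moreover, for all $t,t'\in\Theta_s$,
$$\frac mK|t-t'|^2\le\sum_{j\in I_s}\{\log f_s(X_j|t)-\log f_s(X_j|t')\}^2\le Km|t-t'|^2 .$$

Up to constants, $m$ is the information about $\theta_s$ carried by the states in $I_s$. It is typically proportional to the number of these states. For a Markov chain or a Markov random field, the independence in [H1] holds when $I_s$ contains no two neighbours, as in the coding method of Besag (1974). Assumption [H2] involves only the observed values, and it separates parameters within one family at a time. The full model may be overfitted or unidentifiable.

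**Theorem 2** *Under* **[A]**, **[H1]** *and* **[H2]**, *the bounds (1) and (2) hold with*
$$\Omega=\{(\lambda,S):\lambda\in L_0,\ S\text{ interior}\},$$
*and with $C$ depending only on $K$, $q$, $k$ and the $d_s$.*

*Proof of Theorem 2*: See Appendix B. Given everything else, the indicators of $\{S_j=s\}$, $j\in I_s$, follow an exact nonlinear logistic regression on $\theta_s$. Treating labels as responses in this way is the idea of reverse logistic regression (Geyer (1994)). We take for $T_s$ a least squares estimator.

In the following case no condition on the data remains, apart from their range.

**Corollary 1** *Let $k\ge2$ and $f_s(x|\theta_s)=f(x-\theta_s)$, where $f$ is a fixed Student density, possibly Cauchy. Let $\Theta_s=[-R-1,R+1]$, with fixed positive $C^2$ prior densities. Suppose that, for every $\lambda$, $S$ is a Markov chain on $\{1,\dots,k\}$, not necessarily homogeneous, with initial and transition probabilities at least $\eta>0$. Then*
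$$\sup_{X\in[-R,R]^N}\|\tilde\pi-\pi(\cdot|X)\|_{TV}\le\frac CN,\qquad \sup_{X\in[-R,R]^N}\|\bar\pi_q-\pi(\cdot|X)\|_{TV}\le\frac C{N^{q-1}} .$$

The proof is also in Appendix B. The corollary covers mixtures, independent individuals followed over time, and a single long trajectory. It includes the data sets of the Introduction, for which some values of $S$ make $\hat g$ infinite.

# 3 LOWER BOUNDS

Both examples have two states, $0$ and $1$, and a scalar parameter $\theta=\theta_1$ with a uniform prior. The first $m$ states are hidden and the other $N-m$ are known. We call a data set *admissible* if [A], [H1] and [H2] hold for all $\lambda$, with $I_1=\{1,\dots,m\}$ and this value of $m$, and if every $S$ is interior. Here $K$ is a sufficiently large constant depending only on $q$. For admissible data, (1) and (2) hold without the term $\pi(\Omega^c|X)$.

## 3.1 Further Terms Of The Expansion

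We recall the Laplace series for a uniform prior. Put $\kappa_j=l_1^{(j)}(\hat\theta)/(j!J_1^{j/2})$, let $Z$ be standard normal, and define $\beta_i$ and $\beta_i'$ by the formal identities
$$E\exp\Big(\sum_{j\ge3}\kappa_jz^{j-2}Z^j\Big)=\sum_{i\ge0}\beta_iz^{2i}=\exp\Big(\sum_{i\ge1}\beta'_iz^{2i}\Big).\tag{3}$$
The approximation with $r$ terms, denoted $\hat g^{(r)}$, is either $\hat g\sum_{i<r}\beta_i$ or its logarithmic form $\hat g\exp(\sum_{1\le i<r}\beta_i')$. Thus $\hat g^{(1)}=\hat g$, and $r=2$ is the correction suggested by GR.

Let $f$ be the standard Cauchy density, $f_0=f$ and $f_1(x|\theta)=f(x-\theta)$, with $\theta\in[-2,2]$. Let $\lambda$ be uniform on $\{1/3,2/3\}$, and let $S_1,\dots,S_m$ be independent Bernoulli$(\lambda)$ variables.

**Theorem 3** *For each $r\ge1$ there are $c,C>0$ with the following property. If $m\ge C$ is even and $N\ge Cm$, there is an admissible choice of the observations and of the known states such that*
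$$\|\pi'-\pi(\cdot|X)\|_{TV}\ge c\min(1,N/m^2)^r$$
*for every target $\pi'\propto\mathbb I_{B'}\,\hat g^{(r)}p(S|\lambda)h(\lambda)$. Here $B'$ is any set on which $\hat g^{(r)}$ is finite and non-negative.*

*Proof of Theorem 3*: See Appendix C. The observations with known states contribute a large fourth derivative and no curvature at zero. The curvature comes from the hidden states, and it differs between the two values of $\lambda$. The error therefore survives normalisation.

The case $r=1$ shows that (1) is sharp for every truncation, including that of GR. When $m=O(\sqrt N)$, the error stays bounded away from zero for every fixed $r$. Quartic integrands are also the sharpness examples of Katsevich (2024) and Katsevich and Katsevich (2026). In their high-dimensional setting the logarithmic form enlarges the range of validity. Here it does not.

## 3.2 Arbitrary Local Approximations

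One could hope to make better use of the derivatives at the mode. Write $\mathcal L=l_0+l_1$. A *local rule of order $i$* replaces $g(X|S)$ by
$$\Phi\big(S,\hat\theta,\mathcal L(\hat\theta),\mathcal L'(\hat\theta),\dots,\mathcal L^{(i)}(\hat\theta)\big),$$
where $\Phi$ is any measurable function with values in $[0,\infty)$. The function $\Phi$ may depend on the model, the priors, $N$ and $m$. The Laplace algorithm is a local rule of order 2, and $\bar\pi_q$ comes from one of order $2q-1$.

**Theorem 4** *For each $q\ge2$ there are constants $c,C>0$ and densities $f_0$, $f_1(\cdot|\theta)$, infinitely differentiable in $\theta$, with the following property. Let $m\ge C$ and $N\ge2m$. Let $S_1,\dots,S_m$ be independent and uniform on $\{0,1\}$, and $S_j=1$ for $j>m$. Then the target $\pi'$ of any local rule of order $2q-1$ satisfies*
$$\sup_{X\ \mathrm{admissible}}\|\pi'-\pi(\cdot|X)\|_{TV}\ge c\min(1,N/m^q).$$

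*Proof of Theorem 4*: See Appendix D. We construct a posterior with two wells and perturb one of them. For each $S$ in that well, a volume-preserving map pairs data sets that have the same derivatives at the mode but different integrals. The other well fixes the normalising constant.

Together, Theorems 2 and 4 give the following conclusions for admissible data and $C\le m\le N/2$.

- The worst-case error of the Laplace algorithm has order $\min(1,N/m^2)$. This is optimal among local rules of order 3.
- For $m\ge\sqrt N$, the optimal order among local rules of order $2q-1$ is $N/m^q$.
- Such rules can have vanishing error if $m/(N^{1/q}\log N)\to\infty$, and cannot if $m=O(N^{1/q})$.

The latent process of Theorem 4 can be read as $m$ individuals with $N/m$ visits each. Each starts in either state and is absorbed in state 1 after the first visit. Every individual thus visits each state with probability at least $1/2$, as required by condition [H] of GR. For arbitrary data, the number of individuals alone cannot control the error: the number of visits per individual must be of smaller order than the number of individuals.

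# 4 CONCLUSIONS

Uncertainty about the latent states protects the Laplace algorithm against misspecification. Under our assumptions, missing information of order larger than $\sqrt N$ is sufficient, and in the worst case it is necessary. Further terms of the Laplace series leave this threshold unchanged. Keeping the Taylor polynomial in the exponent lowers it to $N^{1/q}$, up to a logarithm, at the price of numerical integrals in fixed dimension.

Our assumptions are weaker than those of GR as regards the data, but stronger as regards the parameter. We require compact sets, bounded derivatives and priors that are independent across blocks. Maximisers near the boundary, and values of $\lambda$ that violate [H1], enter through the term $\pi(\Omega^c|X)$. The lower bounds concern the worst data sets, and randomly sampled data may give smaller errors. Finally, all our statements concern the target of the algorithm, with $\hat\theta_s$ a global maximiser. They do not address its rate of convergence.

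# APPENDIX A: PROOF OF THEOREM 1

Fix an interior $S$ and an index $s$, which we drop. Put $u=\theta-\hat\theta$ and
$$\phi(u)=l(\hat\theta+u)-l(\hat\theta),\quad Q(u)=u^TJu,\quad \tau(u)=\tfrac16D^3l(\hat\theta)[u,u,u],\quad w(u)=N|u|^4 .$$
Then $\phi\le0$ and $Q\ge0$. Taylor's formula gives $|\phi+Q/2-\tau|\le Kw/24$ on $\Theta-\hat\theta$.

Let $|u|=1$ and $0<t\le1/K$. Since $\phi(\pm tu)\le0$,
$$|\tau(u)|\le Q(u)/(2t)+KNt/24 .$$
As $Q(u)\le KN$, we may take $t=K^{-1}\{Q(u)/(KN)\}^{1/2}$, or let $t\to0$ if $Q(u)=0$. By homogeneity,
$$\tau^2\le CQw\quad\text{on }\mathbb R^d.\tag{4}$$
This is the argument behind the inequality of Glaeser (1963) for non-negative functions. It follows that $|\tau|\le Q/4+Cw$, so for some constant $C_0$,
$$-Q-C_0w\le\phi\le-Q/4+C_0w\quad\text{on }\Theta-\hat\theta.\tag{5}$$
The density of $\nu$ is proportional to $F(u)=e^{\phi(u)}\pi(\hat\theta+u)/\pi(\hat\theta)$, and $ce^\phi\le F\le Ce^\phi$ by [A].

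*Proof of Lemma 1.* Let $V=\int w\,d\nu$, and let $a_1\le\dots\le a_d$ be the eigenvalues of $J$. Let $U$ be the cube centred at 0, with axes along the eigenvectors and half-side $b=N^{-1/4}/(K\sqrt d)$. Then $U\subset\Theta-\hat\theta$ and $w\le1$ on $U$. Outside $U$ we have $w\ge Nb^4\ge c$, so $\nu(U^c)\le CV$.

By (5), $ce^{-Q}\le F\le Ce^{-Q/4}$ on $U$. Put $b_i=\min(b,a_i^{-1/2})$. Integrating one coordinate at a time gives
$$c\prod_ib_i\le\int_UF\le C\prod_ib_i,\qquad\int_UwF\ge cNb_1^4\prod_ib_i .\tag{6}$$
The conditional mean of $w$ is thus at least $cNb_1^4$, both on $U$ and on its complement. Hence
$$V\ge c\min(1,N/a_1^2).\tag{7}$$
If $a_1<\sqrt N$, then $\omega=0$ and (7) proves the lemma.

Suppose now that $a_1\ge\sqrt N$. Then $\omega=\hat M/M$, where $M=\int F$ and $\hat M=\int_{\mathbb R^d}e^{-Q/2}$. We have $b_i\ge ca_i^{-1/2}$, so (6) gives $\hat M\le CM$.

On $U$, write $F=\exp(-Q/2+\zeta_1+\zeta_2)$, where $\zeta_1=\tau+u^TD\log\pi(\hat\theta)$ is odd and $|\zeta_2|\le C(w+|u|^2)\le C$. We have $|\zeta_1+\zeta_2|\le Q/4+C$. The inequality $|e^x-1-x|\le x^2e^{|x|}$ and (4) yield
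$$|F-e^{-Q/2}(1+\zeta_1)|\le Ce^{-Q/4}(Qw+w+|u|^2)\quad\text{on }U.$$
The function $\zeta_1e^{-Q/2}$ integrates to zero over $U$. Since $|u|^2\le Q/a_1$ and $a_1\le KN$, the right-hand side has integral at most $C\hat MN/a_1^2$. Also,
$$\int_{U^c}e^{-Q/2}\le C\int we^{-Q/2}\le C\hat MN/a_1^2 .$$
Therefore $|M-\hat M|\le M\nu(U^c)+C\hat MN/a_1^2$, which is at most $CMV$ by (7). □

*Proof of Lemma 2.* We first show that, for $0<\rho\le2K$,
$$\nu(|u|\le\rho)\le C(1+N\rho^4)^{d/2}\,\nu(|u|\le\rho/4).\tag{8}$$
Let $W=1+C_0N\rho^4$. For $|u|\le\rho$, (5) and $\phi\le0$ give
$$\phi\le\min(0,W-Q/4)\le1-Q/(4W).$$
Substituting $u=\kappa v$, with $\kappa=4K^2\sqrt W$, we obtain
$$\int_{(\Theta-\hat\theta)\cap\{|u|\le\rho\}}e^{\phi(u)}du\le e\,\kappa^d\int_{|v|\le\rho/\kappa}e^{-Q(v)}dv .$$
The last ball has radius at most $\min(\rho/4,1/K)$, and $C_0w\le1$ on it. By (5), $e^{-Q}\le e^{1+\phi}$ there. This proves (8).

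Let $\Delta=|\hat\theta-T|\le K$, which we may assume positive. The sets $\{|u|>2\Delta\}$ and $\{|u|\le\Delta/2\}$ are both contained in $\{|\theta-T|\ge\Delta/2\}$. By (8) with $\rho=2\Delta$ and Markov's inequality,
$$1\le C(1+N\Delta^4)^{d/2}Ae^{-\mu\Delta^2/4}.$$
With $y=\mu\Delta^2$, we have $1+N\Delta^4\le(1+N/\mu^2)(1+y^2)$. Take logarithms and use $(d/2)\log(1+y^2)\le y/8+C$. □

*End of the proof.* Given $(\lambda,S,(\theta_{s'})_{s'\ne s})$, the posterior distribution of $\theta_s$ is $\nu_s$. Put $\mu=m/K'$ and $A_s=\int\exp(\mu|\theta_s-T_s|^2)d\nu_s$. Then $A_s\ge1$, and $\mathbb E[\mathbb I_\Omega A_s]\le K'$ by [E]. Let $\Lambda=\log(e+N/m^2)$. On $\Omega$, Lemma 2 and the triangle inequality give
$$\int|\theta_s-\hat\theta_s|^{2i}d\nu_s\le C(\Lambda/m)^iA_s,\qquad 2\le i\le q.\tag{9}$$

If $\pi'$ is proportional to $\omega\,\pi(\cdot|X)$, with $\omega\ge0$ and $\mathbb E\omega>0$, then
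$$2\|\pi'-\pi(\cdot|X)\|_{TV}=\mathbb E\Big|\frac{\omega}{\mathbb E\omega}-1\Big|\le|1-\mathbb E\omega|+\mathbb E|\omega-1|\le2\mathbb E|\omega-1| .\tag{10}$$
The resulting bound also holds when $\mathbb E\omega=0$, by our convention.

For (1) we may assume $N\le m^2$, so that $\Lambda\le2$. Take $\omega=\mathbb I_B\hat g/g$. This equals $\prod_s\omega_s$ for interior $S$, and zero otherwise. By Lemma 1 it is bounded, and on $\Omega$,
$$|\omega-1|\le C\sum_s|\omega_s-1|\le CNm^{-2}\sum_sA_s .$$
Now (10) gives (1).

On the domain of the integral defining $\bar g_s$, we have $|l_s-\bar l_s|\le KN|u|^{2q}\le K$. On the rest of $\Theta_s$, we have $N|u|^{2q}\ge1$. Hence, for every $S$,
$$\bar g_s/g_s\le e^K,\qquad|\bar g_s/g_s-1|\le CN\int|u|^{2q}d\nu_s .$$
Taking $\omega=\prod_s\bar g_s/g_s$ in (10) and using (9) gives (2). □

# APPENDIX B: PROOFS OF THEOREM 2 AND COROLLARY 1

*Proof of Theorem 2.* We verify [E]. Fix $s$, and condition on $\lambda\in L_0$, on $\theta$ and on $(S_j)_{j\notin I_s}$. By [H1] and Bayes' formula, the variables $\xi_j=\mathbb I\{S_j=s\}$, $j\in I_s$, are independent under the posterior. Their means are $P_j(\theta_s)$, where
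$$\operatorname{logit}P_j(t)=\log f_s(X_j|t)+\log p_j(s)-\log\sum_{s'\ne s}p_j(s')f_{s'}(X_j|\theta_{s'})$$
and $p_j$ is the conditional prior distribution of $S_j$. The functions $P_j(\cdot)$ do not involve $\theta_s$. The logits are bounded, so by [H2] the vector $P=(P_j)$ satisfies
$$cm|t-t'|^2\le|P(t)-P(t')|^2\le Cm|t-t'|^2 .\tag{11}$$

Fix a maximal $m^{-1/2}$-separated subset $\mathcal N$ of $\Theta_s$. Let $T_s$ minimise $|\xi-P(t)|$ over $t\in\mathcal N$, with ties broken in a fixed order. Choose $t_0\in\mathcal N$ with $|t_0-\theta_s|\le m^{-1/2}$, and put $v=P(t)-P(t_0)$. If $T_s=t$, then $\langle\xi-P(t_0),v\rangle\ge|v|^2/2$. By (11),
$$\langle\xi-P(\theta_s),v\rangle\ge|v|^2/2-C_1|v|$$
for a constant $C_1$. When $|v|\ge4C_1$, Hoeffding's inequality bounds the probability of this event by $e^{-|v|^2/8}$. So, for every $t\in\mathcal N$, the conditional probability that $T_s=t$ is at most $Ce^{-cm|t-t_0|^2}$.

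At most $(2i+1)^{d_s}$ points of $\mathcal N$ lie within $i\,m^{-1/2}$ of $t_0$. Summing over $i\ge1$ shows that the conditional mean of $\exp(m|T_s-\theta_s|^2/K')$ is at most $K'$, for a large constant $K'$. Averaging over the conditioning variables gives [E]. □

*Proof of Corollary 1.* Constants now depend on the model, and we may assume $N$ large. Assumption [A] holds for $K$ large enough. For a non-empty state, $\hat\theta_s$ lies in $[-R,R]$. For an empty state we take $\hat\theta_s=0$. Thus every $S$ is interior.

Given its neighbours, $S_j$ takes each value with prior probability at least $\eta^2$. So [H1] holds for any set without two consecutive indices. From the form of the Student density, for $|x|\le R$ and $t,t'\in\Theta_s$,
$$c\,|t-t'|\,\Big|x-\frac{t+t'}2\Big|\le|\log f(x-t)-\log f(x-t')|\le C|t-t'| .\tag{12}$$
Let $\sigma^2=N^{-1}\sum_j(X_j-\bar X)^2$, and let $\sigma_0>0$ be a small constant.

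Suppose first that $\sigma\ge\sigma_0$. Toss fair coins at $0,\dots,N$, and put $j$ in $I$ if coin $j$ shows heads and coin $j-1$ shows tails. The set $I$ has no two consecutive indices. It contains any given pair with $|i-j|\ge2$ with probability $1/16$. Some realisation therefore satisfies, for every real $y$,
$$2N\sum_{j\in I}(X_j-y)^2\ge\sum_{i,j\in I}(X_i-X_j)^2\ge\frac{2N^2\sigma^2-8R^2N}{16}.$$
With (12) this gives [H2] for $m=N$, and Theorem 2 applies.

Suppose next that $\sigma<\sigma_0$. Let $n_s$ be the number of observations in state $s$, and $\Omega=\{\min_sn_s\ge c_1N\}$. Given $(\lambda,\theta)$ and the even-indexed states, the odd-indexed states are independent under the posterior, and take each value with probability at least $c$. Hoeffding's inequality gives $\pi(\Omega^c|X)\le ke^{-cN}$, for some $c_1>0$ not depending on $\sigma_0$.

On $\Omega$, the function $l_s/n_s$ is within $C\sigma_0/\sqrt{c_1}$ of $\log f(\bar X-\cdot)$ in $C^2$ norm. The latter has a unique, non-degenerate maximum at $\bar X$. For small $\sigma_0$ it follows that
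$$cNu^2\le l_s(\hat\theta_s)-l_s(\hat\theta_s+u)\le CNu^2$$
whenever $\hat\theta_s+u\in\Theta_s$. So [E] holds with $T_s=\hat\theta_s$ and $m=N$, and Theorem 1 applies. □

# APPENDIX C: PROOF OF THEOREM 3

*The data.* Let $\epsilon_0\in(0,1)$ be a small constant depending on $r$, and put
$$n=\lfloor\min\{(N-m)/2,\ \epsilon_0m^2\}\rfloor,\qquad\epsilon=n/m^2,\qquad\delta=m/n .$$
If the constant $C$ of the theorem is large, then $\epsilon,\delta\le\epsilon_0$ and $\epsilon\ge c\epsilon_0\min(1,N/m^2)$. Note that $m=1/(\epsilon\delta)$.

Half of the first $m$ observations equal $1/2$, and half equal $-1/2$. There are $n$ observations at $1$ and $n$ at $-1$ with known state 1. The remaining observations equal 0 and have known state 0. These data are admissible, by (12) and because $\hat\theta\in[-1,1]$.

Let $n_\pm$ be the number of observations at $\pm1/2$ that $S$ assigns to state 1. The likelihood at $\theta=0$ does not depend on $S$, so we may divide by it. The log-likelihood becomes
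$$\ell(\theta)=-n\log(1+\theta^4/4)+n_+\log\rho(\theta)+n_-\log\rho(-\theta),\qquad\rho(\theta)=\frac5{5-4\theta+4\theta^2}.$$
We have $\log\rho(\theta)=4\theta/5-12\theta^2/25+O(|\theta|^3)$.

*Two sets of positive mass.* For $\lambda\in\{1/3,2/3\}$, let
$$G_\lambda=\{S:|n_+-\lambda m/2|\le\sqrt m,\ |n_--\lambda m/2|\le\sqrt m\}.$$
By Chebyshev's inequality, $p(G_\lambda|\lambda)\ge3/4$. For $S\in G_\lambda$ and $|\theta|\le m^{-1/2}$ we have $\ell(\theta)\ge-C$, so $g(X|S)\ge cm^{-1/2}$. On the other hand, on $[-2,2]$,
$$1-\frac{\rho(\theta)+\rho(-\theta)}2=\frac{4\theta^2+16\theta^4}{25+24\theta^2+16\theta^4}\ge c\theta^2 .$$
The inequality of arithmetic and geometric means then gives
$$\sum_Sp(S|\lambda)e^{\ell(\theta)}\le\big[\{1-\lambda+\lambda\rho(\theta)\}\{1-\lambda+\lambda\rho(-\theta)\}\big]^{m/2}\le e^{-cm\theta^2}.$$
The normalising constant of the posterior is thus at most $Cm^{-1/2}$. Hence $\pi(G_\lambda|X)\ge c_2$ for both values of $\lambda$, with $c_2>0$ an absolute constant.

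*The error on these sets.* For $S\in G_\lambda$, put $F(v)=\epsilon\,\ell(\sqrt\delta\,v)$, where $|v|\le2/\sqrt\delta$. If $\psi_e$ and $\psi_o$ are the even and odd parts of $\log\rho$, then
$$F(v)=-\delta^{-2}\log(1+\delta^2v^4/4)+\frac{n_++n_-}{m}\,\frac{\psi_e(\sqrt\delta v)}{\delta}+\sqrt\epsilon\;\frac{n_+-n_-}{\sqrt m}\,\frac{\psi_o(\sqrt\delta v)}{\sqrt\delta}.$$
On its whole domain, $F(v)\le C(|v|+v^2)-cv^4$. As $\epsilon_0\to0$, uniformly over $S\in G_\lambda$, the function $F$ converges on compact sets, with all its derivatives, to
$$-\alpha_\lambda v^2/2-v^4/4,\qquad\alpha_\lambda=24\lambda/25 .$$
For small $\epsilon_0$, therefore, $F$ has a unique maximiser $\hat v=o(1)$, and $F(v)-F(\hat v)\le-c(v-\hat v)^2$ everywhere.

In $\int e^{F/\epsilon}dv$, substitute $v=\hat v+\sqrt\epsilon\,y$. By the quadratic bound, the region $|y|>\log(1/\epsilon)$ has a relative contribution smaller than any power of $\epsilon$. On the rest, Taylor's formula gives the usual expansion, with a uniform remainder:
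$$g/\hat g=\beta_0+\dots+\beta_r+O(\epsilon^{r+1}).$$
The coefficients in (3) are unchanged by a linear change of variable, so
$$\kappa_j=\epsilon^{(j-2)/2}\frac{F^{(j)}(\hat v)}{j!\,|F''(\hat v)|^{j/2}}.$$
The fraction tends to $-1/(4\alpha_\lambda^2)$ for $j=4$, and to zero for every other $j\ge3$. Consequently, uniformly on $G_\lambda$ as $\epsilon_0\to0$,
$$\frac{\hat g^{(r)}}g=1-\epsilon^r\left\{\frac{e_r}{r!}\Big(-\frac1{4\alpha_\lambda^2}\Big)^r+o(1)\right\}.\tag{13}$$
Here $e_r$ is the $r$-th moment of $Z^4$ for the ordinary form, and its $r$-th cumulant for the logarithmic form. Both are positive. Indeed, by Wick's formula the cumulant counts the connected pairings of $r$ groups of four points.

*Conclusion.* Fix $\epsilon_0$ small. Since $\alpha_{1/3}\ne\alpha_{2/3}$, (13) places the values of $\hat g^{(r)}/g$ on the two sets $G_\lambda$ in two subintervals of $[1/2,2]$, at distance at least $c\epsilon^r$ from each other.

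If the complement of $B'$ has posterior probability at least $c_2/2$, the error is at least $c_2/2$. Otherwise, both sets $G_\lambda\cap B'$ have posterior probability at least $c_2/2$. On them, the density of $\pi'$ with respect to $\pi(\cdot|X)$ is $a\hat g^{(r)}/g$, for one constant $a$. Whatever the value of $a$, this density differs from 1 by at least $c\epsilon^r$ throughout one of the two sets. The error is therefore at least $c\epsilon^r$. □

# APPENDIX D: PROOF OF THEOREM 4

We compare inputs that a rule cannot distinguish, as is usual in information-based complexity (Traub, Wasilkowski and Woźniakowski (1988)). Here the indistinguishable pair depends on $S$, which is why we average over data sets.

*The model.* Let $\Theta=[-3,3]$, and let $\theta^*\in(1,2)$ be the positive root of $\tanh\theta=\theta/2$. Choose a $C^\infty$ function $\chi$ with values in $[0,1]$, equal to 0 for $\theta\le0$ and to 1 for $\theta\ge1$. For $x=(y_1,y_2,x_0,\dots,x_{2q})\in[-2,2]^{2q+3}$, put
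$$f_0(x)=c_0,\qquad f_1(x|\theta)=c_0\exp\Big\{y_1\theta+y_2\theta^2+\chi(\theta)\sum_{i=0}^{2q}x_i(\theta-\theta^*)^i\Big\}.$$
Take $c_0$ so small that all these functions have integral at most $1/2$ over the cube. Spread the remaining mass uniformly over a disjoint cube.

*The data.* Let $\mathcal A_1=[-1,1]^{2q}$ and $\mathcal A_2=[-1-3^{2q},1+3^{2q}]^{2q}$. For $\gamma\in\{1,2\}$ and $a=(a_0,\dots,a_{2q-1})\in\mathcal A_\gamma$, let
$$P_{a,\gamma}(t)=\sum_{i<2q}a_it^i-\gamma t^{2q}.$$
Uniformly in $(a,\gamma)$, both $P_{a,\gamma}$ and $P_{a,\gamma}''$ are bounded above on $\mathbb R$, and $P_{a,\gamma}'(t)<0$ for $t\ge C$.

Put $\epsilon=\epsilon_0\min(1,N/m^q)$, with $\epsilon_0$ a small constant depending on $q$. In the data set indexed by $(a,\gamma)$, the first $m$ observations equal $(2,0,\dots,0)$, and the others equal
$$\frac1{N-m}\Big(-m,\ -\frac m4,\ \epsilon a_0,\ \epsilon a_1m^{1/2},\ \dots,\ \epsilon a_{2q-1}m^{q-1/2},\ -\epsilon\gamma m^q\Big).$$
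This point lies in the cube because $N\ge2m$ and $\epsilon_0$ is small. Define
$$Y=\sum_{j\le m}(2S_j-1),\qquad t=\sqrt m(\theta-\theta^*),\qquad z=\sqrt m(2Y/m-\theta^*).$$
Apart from the constant $N\log c_0$,
$$\mathcal L(\theta)=Y\theta-\frac{m\theta^2}4+\epsilon\chi(\theta)P_{a,\gamma}(t)=\frac{Y^2}m-\frac{(t-z)^2}4+\epsilon\chi(\theta)P_{a,\gamma}(t).\tag{14}$$
Assumptions [A] and [H1] hold, and the sum in [H2] is $4m$ times the squared difference of the parameters. For large $m$, $\mathcal L$ increases on $[-3,-2]$ and decreases on $[2,3]$. All these data sets are therefore admissible.

*The two wells.* By (14), $\pi(S|X)\propto w_SM_S(a,\gamma)$, where
$$w_S=2^{-m}e^{Y^2/m},\qquad M_S(a,\gamma)=\sqrt m\int_\Theta\exp\{-(t-z)^2/4+\epsilon\chi P_{a,\gamma}\}\,d\theta\le C .$$
Let $G_\pm=\{S:|2Y/m\mp\theta^*|\le m^{-1/2}\}$. By symmetry, these two sets have the same total weight $W=\sum_{S\in G_\pm}w_S$.

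The $w_S$ are the weights of a low-temperature Curie–Weiss model (Ellis and Newman (1978)), and $W\ge c\sum_Sw_S$. To check this, put $\Gamma(y)=y^2-\int_0^y\operatorname{artanh}v\,dv$. The total weight of $\{Y=my\}$ is at most $e^{m\Gamma(y)}$. By Stirling's formula, it is of order $m^{-1/2}e^{m\Gamma(y)}$ for attainable $y$ in a compact subset of $(-1,1)$. The function $\Gamma$ has exactly two global maxima, at $\pm\theta^*/2$, and both are non-degenerate. Summing over $y$ gives the claim.

For $S\in G_-$, the perturbation acts only where $(t-z)^2\ge cm$. So, for large $m$, the unique maximiser is $2Y/m$. The arguments of $\Phi$ then do not depend on $(a,\gamma)$, and $M_S=2\sqrt\pi+O(e^{-cm})$. It follows that $\pi(G_-|X)\ge c_3>0$, and that, for every $S$,
$$u_S(a,\gamma):=\frac{\pi(S|X)}{\pi(G_-|X)}=\frac{w_S}{W}\left\{\frac{M_S(a,\gamma)}{2\sqrt\pi}+O(e^{-cm})\right\}.\tag{15}$$

*The pairing.* Fix $S\in G_+$, so that $|z|\le1$, and let $a\in\mathcal A_1$. For small $\epsilon_0$, the function
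$$H(t)=-(t-z)^2/4+\epsilon P_{a,1}(t)$$
satisfies $H''\le-1/4$ on $\mathbb R$ and $|H'(z)|\le1/4$. Its maximiser $\hat t=\hat t(a)$ is thus unique, is smooth in $a$, and satisfies $|\hat t|\le2$. For large $m$ it also gives the unique maximiser of (14), because $\mathcal L-Y^2/m\le C-cm$ on $\{\theta\le1\}$.

Define $a'=\Psi_S(a)$ by
$$P_{a',2}(t)=P_{a,1}(t)-(t-\hat t)^{2q}.$$
Then $a'\in\mathcal A_2$. Passing from $(a,1)$ to $(a',2)$ subtracts from $\mathcal L$ the non-negative function $\epsilon\chi(\theta)(t-\hat t)^{2q}$. The maximiser is unchanged, and so are the value and the first $2q-1$ derivatives there. The rule therefore gives $S$ the same weight for both data sets. However, integrating over $1\le t-\hat t\le2$ shows that $M_S(a,1)-M_S(a',2)\ge c\epsilon$. Since $\epsilon\ge\epsilon_0m^{-q}$, (15) gives, for large $m$,
$$u_S(a,1)-u_S(\Psi_S(a),2)\ge c\,\epsilon\,w_S/W .\tag{16}$$

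The map $\Psi_S$ is injective, since $a'$ determines the maximiser $\hat t$ and hence $a$. It also preserves volume. To see this, write $\Psi_S(a)=a+b(\hat t(a))$, where $b_i(\hat t)$ is the coefficient of $t^i$ in $-(t-\hat t)^{2q}$. The Jacobian determinant is
$$1+\sum_ib_i'(\hat t)\frac{\partial\hat t}{\partial a_i}=1+\frac{\epsilon}{|H''(\hat t)|}\sum_{i\ge1}b_i'(\hat t)\,i\,\hat t^{\,i-1}.$$
The last sum is the derivative at $t=\hat t$ of the polynomial $\sum_ib_i'(\hat t)t^i=2q(t-\hat t)^{2q-1}$. It vanishes, so the determinant is 1.

*Conclusion.* Suppose that the rule has error at most $\eta$ on all our data sets. We may assume $\eta\le c_3/2$. Put $u'_S=\pi'(S)/\pi'(G_-)$ and $e_S=|u_S-u'_S|$. Then $\sum_Se_S(a,\gamma)\le C\eta$ for every $(a,\gamma)$.

The unnormalised weights that the rule gives to $G_-$ do not depend on $(a,\gamma)$. Hence $u'_S(a,1)=u'_S(\Psi_S(a),2)$ for $S\in G_+$, and (16) gives
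$$c\,\epsilon\,w_S/W\le e_S(a,1)+e_S(\Psi_S(a),2).$$
Integrate over $a\in\mathcal A_1$, change variables in the second term, and sum over $S\in G_+$:
$$c\,\epsilon\,|\mathcal A_1|\le\int_{\mathcal A_1}\sum_Se_S(a,1)\,da+\int_{\mathcal A_2}\sum_Se_S(a,2)\,da\le C\eta\,(|\mathcal A_1|+|\mathcal A_2|).$$
The volumes depend only on $q$, so $\eta\ge c\epsilon$. □

# REFERENCES

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B*, **36**, 192-236.

Bilodeau, B., Tang, Y. & Stringer, A. (2022). On the tightness of the Laplace approximation for statistical inference. arXiv:2210.09442.

Dempster, A.P., Laird, N.M. & Rubin, D.B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B*, **39**, 1-38.

DiMatteo, I., Genovese, C.R. & Kass, R.E. (2001). Bayesian curve-fitting with free-knot splines. *Biometrika*, **88**, 1055-1071.

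Ellis, R.S. & Newman, C.M. (1978). Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrsch. Verw. Gebiete*, **44**, 117-139.

Freedman, D.A. & Diaconis, P. (1982). On inconsistent M-estimators. *Ann. Statist.*, **10**, 454-461.

Geyer, C.J. (1994). Estimating normalizing constants and reweighting mixtures in Markov chain Monte Carlo. Technical Report 568, School of Statistics, University of Minnesota.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, **13**, 203-210.

Guihenneuc-Jouyaux, C. & Rousseau, J. (2005). Laplace expansions in Markov chain Monte Carlo algorithms. *J. Comput. Graph. Statist.*, **14**, 75-94.

Kasprzak, M.J., Giordano, R. & Broderick, T. (2025). How good is your Laplace approximation of the Bayesian posterior? Finite-sample computable error bounds for a variety of useful divergences. *J. Mach. Learn. Res.*, **26**, 1-81.

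Kass, R.E., Tierney, L. & Kadane, J.B. (1990). The validity of posterior expansions based on Laplace's method. In *Bayesian and Likelihood Methods in Statistics and Econometrics*, 473-488. North-Holland, Amsterdam.

Katsevich, A. (2024). The Laplace asymptotic expansion in high dimensions. arXiv:2406.12706.

Katsevich, A. & Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Lai, J., Margossian, C.C. & Sheldon, D. (2026). Corrected integrated Laplace approximation for Bayesian inference in latent Gaussian models. arXiv:2605.20345.

Louis, T.A. (1982). Finding the observed information matrix when using the EM algorithm. *J. Roy. Statist. Soc. B*, **44**, 226-233.

Lovick, T., Yallup, D. & Handley, W. (2026). Automatic Laplace collapsed sampling: scalable marginalisation of latent parameters via automatic differentiation. arXiv:2603.26644.

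Orchard, T. & Woodbury, M.A. (1972). A missing information principle: theory and applications. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, **1**, 697-715.

Traub, J.F., Wasilkowski, G.W. & Woźniakowski, H. (1988). *Information-Based Complexity*. Academic Press, New York.
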